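# Extended Newton-type Method with a Moving Parameter: Sharp Variation Exponents for Weakly Convex Generalized Equations in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a Hilbert space, $Y$ a Banach space and $P$ a metric space. We study the parametric generalized equation

$$0\in f(p,x)+F(x) \tag{1}$$

near a solution $(\bar p,\bar x)$. We assume that $f$ is Lipschitz in $p$, that $D_xf$ is Lipschitz in $x$, that the graph of $F$ is closed and locally weakly convex, and that $(f(\bar p,\cdot)+F)^{-1}$ is Lipschitz-like around $(0,\bar x)$. Solutions need not be isolated. One extended Newton step is taken for each term of a parameter sequence. For $1\le q<3/2$, we prove that least-norm steps, and sufficiently accurate approximations of them, converge whenever the parameters have small $q$-variation. The $q$-variation of the iterates obeys a linear bound. If the graph of $F$ is convex and $D_xf$ is $\theta$-Hölder in $p$, with $1/2\le\theta\le1$, the range becomes $1\le q<1+\theta$. Both statements fail at the endpoint, already for one equation in two unknowns. When steps may exceed the least norm by a fixed factor $\eta>1$, divergence is possible for every $q>1$. However, an explicit choice of such steps converges for every convergent parameter sequence that stays near $\bar p$.

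**Key–Words:** Parametric generalized equations, Extended Newton-type method, Lipschitz-like mappings, Non-isolated solutions, $q$-variation, Weakly convex sets.

**AMS(MOS) Subject Classifications:** 49J53, 47H04, 65K10, 65J15.

## 1 Introduction

We consider the problem of following solutions of (1) while the parameter changes. Here $f:P\times X\to Y$ is Fréchet differentiable in $x$, and $F:X\rightrightarrows Y$ has closed graph. The solution mapping is

$$S(p):=\{x:0\in f(p,x)+F(x)\}.$$

The main example for us is a constraint system $x\in C$, $f(p,x)\in K$, where the closed sets $C$ and $K$ may have empty interior. Underdetermined equations and systems of equations and inequalities are special cases. Their solution sets are typically neither discrete nor convex.

The Newton steps available at $x$ form the set

$$\mathcal D_p(x):=\{d\in X:0\in f(p,x)+D_xf(p,x)d+F(x+d)\}.$$

Least-norm steps go back to Robinson [17]. Rashid et al. [16] allowed the least norm to be exceeded by a factor $\eta$. Rashid [15] studied how the parameter affects the resulting sequences, with the aim that every generated sequence should converge. His main theorem keeps $p$ fixed during the iteration and assumes a single-valued localization. We remove both restrictions.

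**Algorithm 1** (Extended Newton-type method with a moving parameter)

- Step 1. Take $x_0\in X$ and put $k:=1$.
- Step 2. Read $p_k\in P$ and put $\delta_k:=\operatorname{dist}(0,\mathcal D_{p_k}(x_{k-1}))$.
- Step 3. For a tolerance $\eta_k\ge1$, find $d_k\in\mathcal D_{p_k}(x_{k-1})$ with $\|d_k\|\le\eta_k\delta_k$.
- Step 4. Put $x_k:=x_{k-1}+d_k$, increase $k$ by one and return to Step 2.

For a fixed parameter, the dependence of Newton sequences on $p$ is described in [6] under strong regularity and in [1] under metric regularity. For a moving parameter, the tracking and input-to-state stability theorems of [4, 5, 20] assume strong regularity or strong subregularity, so the solution is isolated.

Without isolation, the iterates can drift along the solution set although their residuals tend to zero. Such drift is familiar in pseudoinverse control of redundant manipulators [10]. If the parameters have small total variation, one excludes it by summing the step lengths. We determine how far, on the scale of $q$-variation, one can go beyond this. All results are local, and their assumptions are stated precisely in Section 3.

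1. Let $X$ be a Hilbert space and let $\operatorname{gph}F$ be weakly convex. Assume the Lipschitz-like property and the two Lipschitz conditions on $f$ used in [15]. Then every least-norm sequence converges if $(p_k)$ has small $q$-variation for some $q<3/2$. The tolerance $\eta_k=1+O(\delta_k)$ is allowed (Theorem 9).
2. If moreover $\operatorname{gph}F$ is convex and $D_xf$ is $\theta$-Hölder in $p$, where $1/2\le\theta\le1$, the same holds for $q<1+\theta$ and $\eta_k=1+O(\delta_k^{2\theta})$ (Theorem 9).
3. Both conclusions are false at the endpoint (Theorem 12). No exponent $q>1$ is possible in general if one allows a fixed tolerance $\eta>1$, a non-Hilbert norm, or a graph that is not weakly convex (Examples 13–15).

For instance, in a normed parameter space, arbitrary oscillations of size $k^{-s}$ are covered, for large $k$, when $s>2/3$ in the first case. In the second case with $\theta=1$ they are covered when $s>1/2$. Summing the steps requires $s>1$.

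A fixed tolerance $\eta>1$ can also be used to remove the drift, by means of the following rule.

**Algorithm 2** (Anchored extended Newton-type method)

- Step 1. Take $\eta>1$ and $x_0\in X$. Put $t:=\min\{1,(\eta-1)/2\}$ and $k:=1$.
- Step 2. Read $p_k$ and compute $\delta_k$ as above.
- Step 3. Put $\tau_k:=\min\{1,t\delta_k/\|x_{k-1}-x_0\|\}$, with $\tau_k:=1$ if $x_{k-1}=x_0$. Put $w_k:=x_{k-1}+\tau_k(x_0-x_{k-1})$.
- Step 4. Let $x_k$ be the point of $x_{k-1}+\mathcal D_{p_k}(x_{k-1})$ nearest to $w_k$. Increase $k$ by one and return to Step 2.

This is an instance of Algorithm 1 with $\eta_k=\eta$. Under the assumptions of item 1, it converges for every convergent parameter sequence near $\bar p$, with no condition on the variation (Theorem 11). The idea of anchoring is Halpern's [8]; here the weights are tied to the Newton step.

Our main tool is Young's inequality [19]. For $F\equiv\{0\}$, the least-norm iteration resembles an Euler scheme for a Young differential equation, where a condition of the form $q<1+\theta$ is classical [12]. For general $F$ the step is not linear in the residual, and that theory does not apply.

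Algorithm 1 is also a linearized form of Moreau's catching-up scheme [13]. Inputs of unbounded variation have been treated for that scheme and for related reflection problems under interior conditions [3, 11], and for boxes [7]. Our solution sets may be nonconvex and have empty interior. To handle them, we construct tangent vectors to weakly convex sets that depend on the set in an almost $1/2$-Hölder way. For convex graphs we estimate partial sums of Lagrange multipliers instead.

Section 2 contains the auxiliary results, Section 3 the convergence theorems and Section 4 the counterexamples. Section 5 is a summary.

## 2 Notations and Preliminary results

All spaces are real. Except in Example 14, $X$ is a Hilbert space. The metric of $P$ is $\rho$, and $X\times Y$ carries the sum norm. We write $\mathbb B_r(x)$ for a closed ball and $e(C,A):=\sup_{x\in C}\operatorname{dist}(x,A)$ for the excess. The nearest point of $C$ to $u$, when it exists and is unique, is $\Pi_Cu$. The tangent cone $T_C(x)$ consists of all limits of $(x_j-x)/t_j$ with $x_j\in C$ and $t_j\downarrow0$.

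The letter $c$ denotes constants that may change from line to line. They depend only on the data of the statement being proved, and never on indices, sequences, or the small radii $\varepsilon$ and $\hat\delta$.

**Definition 1** *A mapping $\Gamma:Y\rightrightarrows X$ is Lipschitz-like around $(\bar y,\bar x)\in\operatorname{gph}\Gamma$ if there are $r,M_0>0$ such that*

$$e(\Gamma(y)\cap\mathbb B_r(\bar x),\Gamma(y'))\le M_0\|y-y'\|\quad\text{for all }y,y'\in\mathbb B_r(\bar y).$$

**Definition 2** *A closed subset $C$ of a normed space is $\sigma$-convex on $U$ if*

$$\operatorname{dist}\Big(\frac{z+z'}2,C\Big)\le\sigma\|z-z'\|^2\quad\text{for all }z,z'\in C\cap U.$$

*It is weakly convex near a point if this holds for some $\sigma>0$ and some neighborhood $U$ of the point.*

Closed convex sets have this property. In Hilbert spaces it is a form of prox-regularity [14].

**Definition 3** *For $q\ge1$, the $q$-variation of a sequence $(a_k)$ in a metric space is*

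$$V_q(a;m,n):=\sup_{m=k_0<\dots<k_s=n}\Big(\sum_{l=1}^s\rho(a_{k_{l-1}},a_{k_l})^q\Big)^{1/q},\qquad V_q(a):=\sup_{m\le n}V_q(a;m,n).$$

*A $q$-control is a function $W(i,j)\ge0$, $i\le j$, such that $W(i,j)^q+W(j,k)^q\le W(i,k)^q$.*

The function $V_q(a;\cdot,\cdot)$ is a $q$-control. If $V_q(a)<\infty$, the $q$-variation of the tails therefore tends to zero, and $(a_k)$ is a Cauchy sequence. In a normed space, $V_q$ is a seminorm bounded by twice the $\ell^q$ norm.

Let $W_l$ be finitely many $q$-controls, and let $r\ge1$ satisfy $r\beta_l\ge q$ for all $l$. Minkowski's inequality gives

$$\|a_j-a_i\|\le\sum_lc_lW_l(i,j)^{\beta_l}\ \ (m\le i<j\le n)\quad\Longrightarrow\quad V_r(a;m,n)\le\sum_lc_lW_l(m,n)^{\beta_l}. \tag{2}$$

The next lemma and its proof are due to Young [19].

**Lemma 4** *Let $(b_k)$ lie in a normed space and $(a_k)$ in its dual. If $q,r\ge1$ and $1/q+1/r>1$, then*

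$$\Big|\sum_{k=m+1}^n\langle a_k-a_{k-1},b_k-b_m\rangle\Big|\le c_{q,r}V_q(a;m,n)V_r(b;m,n).$$

**Proof:** Deleting an interior index $k$ changes the sum by $\langle a_k-a_{k-1},b_{k+1}-b_k\rangle$. Suppose that there are $N$ interior indices. By the arithmetic-geometric mean inequality, one of these changes has modulus at most $N^{-1/q-1/r}V_q(a;m,n)V_r(b;m,n)$. Delete that index and repeat. The series $\sum N^{-1/q-1/r}$ converges, and the last remaining term is $\langle a_n-a_m,b_n-b_m\rangle$. ∎

Parts (a) and (b) of the following lemma are standard for prox-regular sets. Part (c) is the geometric estimate behind the exponent $3/2$.

**Lemma 5** *Given $\sigma,r>0$ and $0<\beta<1/2$, there are $\varepsilon,c>0$ with the following properties. Let $C,C'\subset X$ be $\sigma$-convex on $U:=\mathbb B_r(\bar x)$, and let both meet $\mathbb B_\varepsilon(\bar x)$. Suppose that*

$$e(C\cap U,C')\le h,\qquad e(C'\cap U,C)\le h,\qquad h\le\varepsilon.$$

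*Let $u,w,x,y,x',y'\in\mathbb B_\varepsilon(\bar x)$, with $x,y\in C$ and $x',y'\in C'$.*

(a) *The point $\Pi_Cu$ exists and is unique. With $d:=\operatorname{dist}(u,C)$,*

$$\|y-\Pi_Cu\|^2\le4(\|y-u\|^2-d^2), \tag{3}$$

$$\langle u-\Pi_Cu,w-\Pi_Cu\rangle\le c\,d\,\big(\operatorname{dist}(w,C)+\|w-\Pi_Cu\|^2\big). \tag{4}$$

(b) $\|\Pi_Cu-\Pi_{C'}u\|^2\le c\,h\,\big(\operatorname{dist}(u,C)+\operatorname{dist}(u,C')\big)$.

(c) *One can assign to each such triple $(C,x,y)$ a vector $v_C(x,y)\in T_C(x)$ such that*

$$\|v_C(x,y)-(y-x)\|\le c\|y-x\|^2.$$

*Moreover, if $\|y-x\|\le R$ and $\|y'-x'\|\le R$, then*

$$\|x+v_C(x,y)-x'-v_{C'}(x',y')\|\le c\|y-y'\|+cR\,(h+\|x-x'\|)^\beta. \tag{5}$$

**Proof:** All auxiliary points below lie within a fixed multiple of $\varepsilon$ from $\bar x$. For small $\varepsilon$, each estimate is valid for these points as well.

*Nearest points.* Let $y_1,y_2\in C\cap U$ have midpoint $m$. Then $\|u-m\|\ge d-\sigma\|y_1-y_2\|^2$, so $\|u-m\|^2\ge d^2-2\sigma d\|y_1-y_2\|^2$. For $16\sigma d\le1$, the parallelogram law gives

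$$\|y_1-y_2\|^2\le4\big(\|u-y_1\|^2+\|u-y_2\|^2-2d^2\big).$$

Thus minimizing sequences converge, the nearest point is unique, and (3) holds.

*Tangent vectors.* Define

$$m_0:=y,\qquad m_{j+1}:=\Pi_C\frac{x+m_j}2,\qquad v_j:=2^j(m_j-x).$$

Then $\|v_{j+1}-v_j\|\le2\sigma2^{-j}\|v_j\|^2$. For $16\sigma\|y-x\|\le1$, induction gives $\|v_j\|\le2\|y-x\|$. Hence $v_j$ converges to a vector $v=:v_C(x,y)\in T_C(x)$, and

$$\|v-v_j\|\le16\sigma2^{-j}\|y-x\|^2. \tag{6}$$

The case $j=0$ is the first estimate in (c).

If $a=\Pi_Cu$, then $\langle u-a,v\rangle\le0$ for all $v\in T_C(a)$. Therefore $\langle u-a,y-a\rangle\le16\sigma d\|y-a\|^2$. Take $y=\Pi_Cw$ and use $\|y-a\|\le2\|w-a\|$ to obtain (4).

*Comparison of projections.* Let $a=\Pi_Cu$, $a'=\Pi_{C'}u'$ and $\bar d=\|u-a\|+\|u'-a'\|$. Adding two instances of (4) gives

$$\langle(a-a')-(u-u'),a-a'\rangle\le c\bar d\,(h+\|a-a'\|^2).$$

For $\|s\|\le1$, put $A=a-a'-s$ and $B=u-u'-s$. Since $\|A-B\|\le\bar d$,

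$$\|A\|^2-\|B\|^2\le2\langle A-B,A\rangle\le c\bar d\,(h+\|s\|+\|A\|^2). \tag{7}$$

The choice $u=u'$, $s=0$ proves (b).

*Proof of (5).* We may assume that $h>0$ and $R\le2\varepsilon$. Put $\omega=h+\|x-x'\|$ and $D_j=\|v_j-v_j'\|$, where primes refer to $(C',x',y')$. Apply (7) with

$$u=\frac{x+m_j}2,\qquad u'=\frac{x'+m_j'}2,\qquad s=x-x'.$$

Then $\|A\|=2^{-j-1}D_{j+1}$, $\|B\|=2^{-j-1}D_j$ and $\bar d\le8\sigma4^{-j}R^2$. Consequently

$$(1-cR^24^{-j})D_{j+1}^2\le D_j^2+cR^2\omega.$$

For small $\varepsilon$ this yields $D_J^2\le2(D_0^2+cJR^2\omega)$ for all $J$. Choose $J=\lceil\log_2(1/\omega)\rceil$. Since $\beta<1/2$, (6) gives

$$\|v-v'\|\le c\big(\omega+\|y-y'\|+R\omega^\beta\big).$$

The same bound holds for the difference of the remainders $v-(y-x)$ and $v'-(y'-x')$. By (6), that difference also has norm at most $cR^2$. Now $\min\{R^2,\omega\}\le R\omega^{1/2}\le R\omega^\beta$, and (5) follows. ∎

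## 3 Convergence analysis of the method with a moving parameter

Fix $\bar x\in S(\bar p)$ and put $\bar z:=(\bar x,-f(\bar p,\bar x))$. We assume the following throughout this section.

**(A1)** There are $\lambda,\gamma>0$ such that, for $p,p'$ near $\bar p$ and $x,x'$ near $\bar x$,

$$\|f(p,x)-f(p',x)\|\le\lambda\rho(p,p'),\qquad\|D_xf(p,x)-D_xf(p,x')\|\le\gamma\|x-x'\|.$$

**(A2)** The mapping $(f(\bar p,\cdot)+F)^{-1}$ is Lipschitz-like around $(0,\bar x)$.

**(A3)** The set $\operatorname{gph}F$ is closed and weakly convex near $\bar z$.

We also consider the local condition

$$\|D_xf(p,x)-D_xf(p',x)\|\le\chi\rho(p,p')^\theta. \tag{8}$$

For $\theta=1/2$ it follows from (A1). Indeed, comparison with difference quotients of step $s$ bounds the left side by $2\lambda\rho(p,p')/s+\gamma s$, and we take $s=\rho(p,p')^{1/2}$. We distinguish two cases.

- **Case I.** Nothing more is assumed, and $\theta:=1/2$.
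- **Case II.** The graph of $F$ is convex, and (8) holds with some $\theta\in[1/2,1]$.

For $g:X\to Y$, put $Z(g):=\{x:0\in g(x)+F(x)\}$. Write

$$\ell_{p,u}(x):=f(p,u)+D_xf(p,u)(x-u).$$

Call $g$ *$a$-admissible* if $g=f(p,\cdot)-w$ or $g=\ell_{p,u}-w$, where $\rho(p,\bar p)$, $\|u-\bar x\|$ and $\|w\|$ are at most $a$.

**Lemma 6** *There are $a,\kappa,\sigma>0$ such that, for all $a$-admissible $g$ and $g'$, the set $Z(g)$ is $\sigma$-convex on $\mathbb B_a(\bar x)$ and*

$$\operatorname{dist}(x,Z(g))\le\kappa\|g(x)-g'(x)\|\quad\text{for all }x\in Z(g')\cap\mathbb B_a(\bar x). \tag{9}$$

**Proof:** We use the Lyusternik–Graves iteration. Let $\Gamma=(f(\bar p,\cdot)+F)^{-1}$, take $M_0$ from Definition 1, and put $\kappa=4M_0$.

For $a_1$-admissible $g$, let $\varphi=g-f(\bar p,\cdot)$. By (A1) and (8), the supremum norm and the Lipschitz constant of $\varphi$ on $\mathbb B_{(1+\kappa)a_1}(\bar x)$ tend to zero with $a_1$, uniformly in $g$. Fix a small $a_1$.

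Suppose that $x\in\mathbb B_{a_1}(\bar x)$, $y\in g(x)+F(x)$ and $\|y\|\le a_1$. Then $s_0:=x\in\Gamma(y-\varphi(x))$. We can choose $s_{j+1}\in\Gamma(-\varphi(s_j))$ successively so that

$$\|s_1-s_0\|\le2M_0\|y\|,\qquad\|s_{j+1}-s_j\|\le2M_0\|\varphi(s_j)-\varphi(s_{j-1})\|\le\tfrac12\|s_j-s_{j-1}\|.$$

The limit belongs to $Z(g)$. Hence

$$\operatorname{dist}(x,Z(g))\le\kappa\|y\|. \tag{10}$$

For $a$ sufficiently small compared with $a_1$, the choice $y=g(x)-g'(x)$ gives (9).

Now let $x,x'\in Z(g)\cap\mathbb B_a(\bar x)$ have midpoint $m$. Near $\bar x$, admissible functions have uniformly bounded, $\gamma$-Lipschitz derivatives. Apply (A3) to $(x,-g(x))$ and $(x',-g(x'))$. It gives $(\hat x,\hat y)\in\operatorname{gph}F$ within $c\|x-x'\|^2$ of $(m,-g(m))$. Thus $\|g(\hat x)+\hat y\|\le c\|x-x'\|^2$, and (10) at $\hat x$ yields $\operatorname{dist}(m,Z(g))\le c\|x-x'\|^2$. ∎

In particular, Lemma 5 applies uniformly to the sets $Z(g)$ near $\bar x$. For a run of Algorithm 1, we write

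$$\ell_k:=\ell_{p_k,x_{k-1}},\qquad L_k:=Z(\ell_k)=x_{k-1}+\mathcal D_{p_k}(x_{k-1}).$$

**Lemma 7** *Let $\varepsilon$ be small, $x_{k-1},s\in\mathbb B_\varepsilon(\bar x)$ and $p,p_k,p_{k+1}\in\mathbb B_\varepsilon(\bar p)$. Then $u_k:=\Pi_{L_k}x_{k-1}$ exists, and*

$$\operatorname{dist}(s,L_k)\le c\big(\operatorname{dist}(s,S(p_k))+\|s-x_{k-1}\|^2\big), \tag{11}$$

$$\delta_k\le2\operatorname{dist}(x_{k-1},S(p_k))\le c\big(\|x_{k-1}-\bar x\|+\rho(p_k,\bar p)\big). \tag{12}$$

*If $\|d_k\|\le3\delta_k$, then also*

$$\operatorname{dist}(x_k,S(p))\le c\big(\rho(p,p_k)+\delta_k^2\big), \tag{13}$$

$$\delta_{k+1}\le c\big(\rho(p_k,p_{k+1})+\delta_k^2\big)\le c\rho(p_k,p_{k+1})+\tfrac12\delta_k. \tag{14}$$

**Proof:** By (9), $\operatorname{dist}(\bar x,S(p_k))\le\kappa\lambda\rho(p_k,\bar p)$. For $s'\in S(p_k)$ near $\bar x$, (9) also gives

$$\operatorname{dist}(s',L_k)\le\tfrac12\kappa\gamma\|s'-x_{k-1}\|^2.$$

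Taking for $s'$ the projection of $s$, and then that of $x_{k-1}$, proves (11) and (12). Lemma 5 gives the existence of $u_k$.

Finally, $x_k\in L_k$, $\ell_{k+1}(x_k)=f(p_{k+1},x_k)$, and

$$\|f(p,x_k)-\ell_k(x_k)\|\le\lambda\rho(p,p_k)+\tfrac12\gamma\|d_k\|^2.$$

So (13) and (14) follow from (9) and $\delta_k\le c\varepsilon$. ∎

For a constant parameter, (14) is the usual quadratic estimate. For a moving parameter it bounds the steps in $\ell^q$, which does not bound their partial sums when $q>1$. The next lemma supplies that bound. From now on we fix $\nu\ge0$ and consider the tolerances

$$1\le\eta_k\le1+\nu\delta_k^{2\theta}. \tag{15}$$

**Lemma 8** *In either case, let $1\le q<1+\theta$. There are $\varepsilon,M>0$ with the following property. Suppose that $x_0,\dots,x_N$ are generated by Algorithm 1 with (15), and that*

$$\|x_0-\bar x\|,\quad\rho(p_1,\bar p),\quad V_q(p;1,N),\quad V_q(x;0,N)$$

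*are all at most $\varepsilon$. Then*

$$V_q(x;0,N)\le M\Delta,\qquad\text{where }\Delta:=\operatorname{dist}(x_0,S(p_1))+V_q(p;1,N).$$

**Proof:** By (12) and (14), $(\sum_{k=1}^N\delta_k^q)^{1/q}\le c\Delta\le c\varepsilon$. By (3) and (15),

$$\|x_k-u_k\|\le c\delta_k^{1+\theta}.$$

Hence $V_q(x;0,N)$ and $V_q(u;1,N)$ differ by at most $c\Delta$. For $1\le i\le j\le N$, define the $q$-controls $W$ and $T$ by

$$W(i,j)^q:=V_q(p;i,j)^q+\sum_{k=i+1}^j(\delta_{k-1}^q+\delta_k^q),\qquad T(i,j)^q:=V_q(u;i,j)^q+W(i,j)^q.$$

Then $W(1,N)\le c\Delta$ and $T(1,N)\le c\varepsilon\le1$. For $i<j$ we have $\delta_i,\delta_j\le W(i,j)$. Since $q<1+\theta\le2$, we also have

$$\sum_{k=i+1}^j\big(\|x_{k-1}-u_{k-1}\|+\delta_k^2\big)\le cW(i,j). \tag{16}$$

Fix $1\le m<n\le N$, and abbreviate $W=W(m,n)$ and $T=T(m,n)$. We shall prove, for a fixed $\beta>0$, that

$$\Sigma:=\sum_{k=m+1}^n\langle u_k-u_{k-1},u_k-u_m\rangle\le cT\,(W+T^{1+\beta}). \tag{17}$$

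*Case I.* Choose $\beta\in(q-1,1/2)$. Put

$$y_k:=f(p_k,u_k)-\ell_k(u_k),\qquad C_k:=Z(f(p_k,\cdot)-y_k).$$

Then $\|y_k\|\le c\delta_k^2$ and $u_k\in C_k$. By (9), Lemma 5 applies to the pair $C_i,C_j$ with $h=cW(i,j)$.

The function $f(p_k,\cdot)-y_k-\ell_k$ vanishes at $u_k$, and its derivative there has norm at most $\gamma\delta_k$. For $x\in C_k$ near $u_k$, (9) therefore gives

$$\|u_k-x_{k-1}\|\le\|x-x_{k-1}\|+\operatorname{dist}(x,L_k)\le\|x-x_{k-1}\|+\kappa\gamma\big(\delta_k+\|x-u_k\|\big)\|x-u_k\|.$$

Letting $x$ approach $u_k$ along a tangent direction, we obtain

$$\langle u_k-x_{k-1},v\rangle\ge-\kappa\gamma\delta_k^2\|v\|\quad\text{for all }v\in T_{C_k}(u_k). \tag{18}$$

This is trivially true when $\delta_k=0$.

For $m\le k\le n$, put

$$s_k:=\Pi_{C_k}u_m,\qquad v_k:=v_{C_k}(u_k,s_k),\qquad\phi_k:=u_k+v_k.$$

Then $\phi_m=u_m$ and $\|s_k-u_m\|\le cW$. Hence $\|s_k-u_k\|\le cT$ and $\|v_k\|\le cT$. Parts (b) and (c) of Lemma 5 give

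$$\|\phi_j-\phi_i\|\le cW^{1/2}W(i,j)^{1/2}+cT\,T(i,j)^\beta\qquad(m\le i<j\le n).$$

By (2), $V_{q/\beta}(\phi;m,n)\le c(W+T^{1+\beta})$. By (16) and (18),

$$\begin{aligned}\Sigma&=\sum_{k=m+1}^n\langle u_k-u_{k-1},\phi_k-\phi_m\rangle-\sum_{k=m+1}^n\langle u_k-u_{k-1},v_k\rangle\\&\le\sum_{k=m+1}^n\langle u_k-u_{k-1},\phi_k-\phi_m\rangle+cTW.\end{aligned}$$

Since $(1+\beta)/q>1$, Lemma 4 proves (17).

*Case II.* Put $\beta=\theta$ and $K=\operatorname{gph}F$. Let $A_k$ be the linear part of the affine map $g_k(x):=(x,-\ell_k(x))$, and let $z_k:=g_k(u_k)\in K$.

For $z=(\xi,w)$, the inclusion $g_k(x)+z\in K$ means that

$$x+\xi\in Z\big(\ell_k-w-D_xf(p_k,x_{k-1})\xi\big).$$

By (9), for small $z$ it has a solution with $\|x-u_k\|\le c\|z\|$. The nonnegative convex function

$$z\mapsto\inf\{\tfrac12\|x-x_{k-1}\|^2:g_k(x)+z\in K\}$$

is thus bounded near zero and has a subgradient $\mu_k$ there. Explicitly,

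$$\tfrac12\|x-x_{k-1}\|^2\ge\tfrac12\delta_k^2+\langle\mu_k,z'-g_k(x)\rangle\quad\text{for all }x\in X,\ z'\in K.$$

Taking first $x=u_k$ and then $z'=z_k$, we obtain

$$\langle\mu_k,z'-z_k\rangle\le0\quad(z'\in K),\qquad u_k-x_{k-1}=-A_k^*\mu_k. \tag{19}$$

Put $\Lambda_k=\mu_1+\dots+\mu_k$. We first show that

$$V_q(\Lambda;m,n)\le cT. \tag{20}$$

Let $\bar A v=(v,-D_xf(\bar p,\bar x)v)$. The solvability argument above, applied to $\ell_{\bar p,\bar x}$, gives a fixed $r_0>0$ with the following property. For every $\|z\|\le r_0$ there is $v$ with $\|v\|\le1$ and $\bar z+\bar Av+z\in K$. For such $z$ and $v$, (19) gives

$$\langle\mu_k,z\rangle\le\langle u_k-x_{k-1},v\rangle+\langle\mu_k,b_k\rangle,\qquad b_k:=z_k-\bar z+(A_k-\bar A)v. \tag{21}$$

For $i<j$ we have $\|x_{j-1}-x_{i-1}\|\le3T(i,j)$. Thus (A1) and (8) give

$$\|A_j-A_i\|\le cT(i,j)^\theta,\qquad\|z_j-z_i\|\le cT(i,j),\qquad\|b_i\|\le c\varepsilon^\theta.$$

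In particular, $V_{q/\theta}(b;i,j)\le c\varepsilon^\theta$. Sum (21) over $i<k\le j$, use (16) and Lemma 4, and take the supremum over $z$. The result is

$$r_0\|\Lambda_j-\Lambda_i\|\le cT(i,j)+c\varepsilon^\theta V_q(\Lambda;i,j).$$

For small $\varepsilon$, (2) now gives (20).

Next put $\phi_k:=g_k(u_m)$, so that $\phi_m=z_m\in K$. By (19),

$$\langle u_k-x_{k-1},u_k-u_m\rangle=\langle\mu_k,\phi_k-z_k\rangle\le\langle\mu_k,\phi_k-\phi_m\rangle. \tag{22}$$

For $m\le i<j\le n$, Taylor's formula gives

$$\begin{aligned}\|\phi_j-\phi_i\|&\le\|\ell_j(u_j)-\ell_i(u_j)\|+\|A_j-A_i\|\,\|u_m-u_j\|\\&\le cW(i,j)+cT(i,j)^2+cT\,T(i,j)^\theta\\&\le cW(i,j)+cT\,T(i,j)^\theta.\end{aligned}$$

Hence $V_{q/\theta}(\phi;m,n)\le c(W+T^{1+\theta})$. Summing (22) and using (16), (20) and Lemma 4 proves (17).

*Conclusion in both cases.* Telescoping gives $\|u_n-u_m\|^2\le2\Sigma$. For small $\varepsilon$, (17) therefore implies

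$$\|u_n-u_m\|\le\tfrac12T+cW\le\tfrac12V_q(u;m,n)+cW(m,n).$$

This holds for all $1\le m<n\le N$. By (2),

$$V_q(u;1,N)\le\tfrac12V_q(u;1,N)+cW(1,N).$$

Thus $V_q(u;1,N)\le c\Delta$, which proves the lemma. ∎

We can now prove the main theorem.

**Theorem 9** *Assume (A1)–(A3), and let $\theta$ be as in Case I or Case II. Let $1\le q<1+\theta$ and $\nu\ge0$. There are $\hat\delta,M>0$ such that the following holds whenever*

$$\|x_0-\bar x\|\le\hat\delta,\qquad\rho(p_1,\bar p)\le\hat\delta,\qquad V_q(p)\le\hat\delta.$$

*Algorithm 1 with tolerances (15) can always be continued. Every sequence it generates satisfies*

$$V_q(x;m,n)\le M\big(\operatorname{dist}(x_m,S(p_{m+1}))+V_q(p;m+1,n)\big)\qquad(0\le m<n), \tag{23}$$

$$\operatorname{dist}(x_k,S(p_k))\le M\|x_k-x_{k-1}\|^2\qquad(k\ge1). \tag{24}$$

*Every such sequence converges in norm. If $p_k\to p_*$, its limit belongs to $S(p_*)$.*

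**Proof:** Take $\varepsilon$ and $M$ from Lemma 8. By (12), the quantity $\Delta$ in that lemma is at most $c_1\hat\delta$ for all $N$, with a fixed constant $c_1$.

Suppose that $x_0,\dots,x_{N-1}$ have been generated and that $V_q(x;0,N-1)\le Mc_1\hat\delta$. This is trivial for $N=1$. By Lemma 7 a next step exists, and every admissible one satisfies $\|d_N\|\le c\hat\delta$. For small $\hat\delta$,

$$V_q(x;0,N)\le V_q(x;0,N-1)+\|d_N\|\le\varepsilon.$$

Lemma 8 restores the bound $V_q(x;0,N)\le Mc_1\hat\delta$. By induction it holds for all $N$.

We may now apply Lemma 8 to $x_m,\dots,x_n$, which gives (23). After enlarging $M$, (24) follows from (13). Since $V_q(x)<\infty$, the sequence converges and $\delta_k\to0$. If $p_k\to p_*$, then (13) places the limit in the closed set $S(p_*)$. ∎

**Corollary 10** *Assume (A1)–(A3), let $\theta$ be as in Case I or II, and use the tolerances (15).*

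(a) *Let $p_k\to\bar p$ and $V_q(p)<\infty$ for some $1\le q<1+\theta$. A generated sequence that has $\bar x$ as a norm cluster point converges to $\bar x$.*

(b) *Let $1/(1+\theta)<\alpha\le1$. Let $p:[0,1]\to P$ be $\alpha$-Hölder with a sufficiently small constant $H$, and let $p(0)=\bar p$. For $x_0=\bar x$ and $p_k=p(k/N)$,*

$$\|x_n-x_m\|\le cH\Big(\frac{n-m}N\Big)^\alpha,\qquad\operatorname{dist}(x_n,S(p_n))\le cH^2N^{-2\alpha}\qquad(0\le m<n\le N),$$

*with $c$ independent of $N$.*

**Proof:** For (a), apply Theorem 9 to a late tail starting close to $\bar x$.

For (b), take $q=1/\alpha$. Then $V_q(p;m+1,n)\le H((n-m)/N)^\alpha$. By (12)–(14), both $\delta_k$ and $\operatorname{dist}(x_m,S(p_{m+1}))$ are at most $cHN^{-\alpha}$. Now use (23) and (24). ∎

We turn to the anchored method.

**Theorem 11** *Assume (A1)–(A3) and let $\eta>1$. There are $\hat\delta,M>0$ such that, for every $x_0\in\mathbb B_{\hat\delta}(\bar x)$ and every sequence $(p_k)$ in $\mathbb B_{\hat\delta}(\bar p)$, Algorithm 2 is well defined and*

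$$\|x_k-x_{k-1}\|\le\eta\delta_k,\qquad\sup_k\|x_k-x_0\|\le M\sup_k\operatorname{dist}(x_0,S(p_k)).$$

*If $p_k\to p_*$, then $(x_k)$ converges in norm to a point of $S(p_*)$. In that case, either $\sum_k\|x_k-x_{k-1}\|<\infty$ or the limit is $\Pi_{S(p_*)}x_0$.*

**Proof:** As long as $x_{k-1}$ is near $\bar x$, Lemmas 5–7 show that $x_k$ exists. We have $\|w_k-x_{k-1}\|\le t\delta_k$ and $\|x_k-w_k\|\le(1+t)\delta_k$. Hence

$$\|x_k-x_{k-1}\|\le\min\{\eta,3\}\,\delta_k.$$

For $s$ near $\bar x$, put

$$Q_k(s):=\operatorname{dist}(s,S(p_k))+\|x_{k-1}-s\|^2.$$

By (12), $\|x_k-s\|^2\le cQ_k(s)$. Also

$$\|x_k-s\|^2-\|w_k-s\|^2\le2\langle w_k-x_k,s-x_k\rangle.$$

Thus (11) and (4) give a constant $c_0\ge1$ such that

$$\operatorname{dist}(s,L_k)\le c_0Q_k(s),\qquad\|x_k-s\|^2\le\|w_k-s\|^2+c_0\delta_kQ_k(s). \tag{25}$$

*Boundedness.* Let $R=\sup_k\operatorname{dist}(x_0,S(p_k))$, so that $R\le c\hat\delta$. Put $D_k=\|x_k-x_0\|$ and $M=20c_0/t$. Choose $\hat\delta$ so small that $c_0MR\le t/2$ and the preceding estimates apply on $\mathbb B_{MR}(x_0)$. Suppose that $D:=D_{k-1}\le MR$.

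If $D\le2c_0R/t$, then (12) gives $D_k\le D+6(D+R)\le MR$.

Otherwise $c_0Q_k(x_0)\le tD$. If $\tau_k=1$, then $D_k=\operatorname{dist}(x_0,L_k)\le D$. If $\tau_k<1$, then $t\delta_k<D$, and (25) gives

$$D_k^2\le(D-t\delta_k)^2+t\delta_kD\le D^2.$$

By induction, $D_k\le MR$ for all $k$. The definition of $\tau_k$ and (12) now imply

$$\delta_k\le c\hat\delta\,\tau_k. \tag{26}$$

*Convergence.* Let $p_k\to p_*$. By (14) and (13), $\delta_k\to0$ and $\operatorname{dist}(x_k,S(p_*))\to0$. Put $s=\Pi_{S(p_*)}x_0$ and $E_k=\|x_k-s\|^2$. For small $\hat\delta$, (4) gives

$$\langle x_0-s,x_{k-1}-s\rangle\le\tfrac14E_{k-1}+o(1).$$

Since $\tau_kD_{k-1}\le t\delta_k\to0$, it follows that

$$\begin{aligned}\|w_k-s\|^2&=E_{k-1}+2\tau_k\langle x_0-x_{k-1},x_{k-1}-s\rangle+\tau_k^2D_{k-1}^2\\&\le(1-\tfrac32\tau_k)E_{k-1}+\tau_k\,o(1).\end{aligned}$$

By (9), $\operatorname{dist}(s,S(p_k))\to0$. For small $\hat\delta$, (25) and (26) therefore yield

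$$E_k\le(1-\tau_k)E_{k-1}+\tau_k\,o(1).$$

For each $\omega>0$ we thus have $(E_k-\omega)_+\le(1-\tau_k)(E_{k-1}-\omega)_+$ for all large $k$. If $\sum\tau_k=\infty$, this proves $E_k\to0$. If $\sum\tau_k<\infty$, the steps are summable by (26), so the sequence again converges. Its limit lies in $S(p_*)$. ∎

## 4 Sharpness of the convergence results

Points of the Euclidean plane are written $x=(\xi,\zeta)$. The next construction uses lacunary series, as in Young's counterexample [19]. Each frequency in the parameter is paired with its own length scale in $x$.

**Theorem 12** *Let $1/2\le\theta\le1$. There are a Euclidean space $P$, a point $\bar p\in P$ and a function $f:P\times\mathbb R^2\to\mathbb R$ with the following properties.*

(a) *Conditions (A1) and (8) hold globally, and $f(\bar p,x)=\zeta$. Thus, with $F\equiv\{0\}$, (A2) and (A3) hold at every point of $S(\bar p)$.*

(b) *For some sequence $p_k\to\bar p$ with $V_{1+\theta}(p)<\infty$, the least-norm iterates starting at zero have two distinct cluster points in $S(\bar p)$.*

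*Consequently Theorem 9 is false for $q=1+\theta$, in Case I and in Case II.*

**Proof:** Put $\alpha=1/(1+\theta)\in[1/2,2/3]$, so that $1-\alpha=\alpha\theta$. Let $I_n=[1-2^{1-n},1-2^{-n}]$ for $n\ge1$. Integers $m_n\ge n$ will be chosen below. For $t\in I_n$, define

$$z(t)=\sum_j2^{-\alpha j}\big(1-\cos(2^{j+1}\pi t)\big),$$

$$\psi(t,s)=(-1)^{n+1}\sum_j2^{-\alpha j}\sin(2^{j+1}\pi t)\arctan\big(2^{(2\alpha-1)j}s\big),$$

where both sums run over $m_n<j\le m_n+2^n$. Put $b(t)=\psi_s(t,0)$. All three functions vanish at the endpoints of $I_n$. By orthogonality,

$$\int_{I_n}b(t)z'(t)\,dt=(-1)^{n+1}\pi. \tag{27}$$

For $0<\beta<1$ we have $\sum_{j\ge0}2^{-\beta j}\min\{1,2^j\tau\}\le c_\beta\tau^\beta$. Hence, for $t,t'\in I_n$,

$$\begin{gathered}|z(t)-z(t')|+|\psi(t,s)-\psi(t',s)|\le c|t-t'|^\alpha,\\|\psi_s(t,s)-\psi_s(t',s)|\le c|t-t'|^{1-\alpha}.\end{gathered} \tag{28}$$

Moreover,

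$$|\psi|\le c2^{-\alpha m_n},\qquad|\psi_s|\le c2^{-(1-\alpha)m_n},\qquad|\psi_{ss}|\le c. \tag{29}$$

For the last bound, the $j$th term of $\psi_{ss}$ has modulus at most $2^{(3\alpha-2)j}|\arctan''(2^{(2\alpha-1)j}s)|$. These terms decay geometrically if $\alpha<2/3$. If $\alpha=2/3$, use $|\arctan''(s)|\le2\min\{|s|,|s|^{-1}\}$.

On $I_n$, the product $\sup|b|\cdot\sup|z'|$ is bounded by a number $B_n$ independent of $m_n$. Choose $m_n$ so that $B_n2^{-(1-\alpha)m_n}\le1$.

Divide each $I_n$ into equal parts, obtaining nodes $0=t_0<t_1<\cdots\to1$. Put

$$\zeta_k=z(t_k),\qquad b_k=b(t_k),\qquad\xi_0=0,\qquad\xi_k=\xi_{k-1}+b_k(\zeta_k-\zeta_{k-1}).$$

Choose the subdivision so fine that the increment of $\xi_k$ across $I_n$ differs from (27) by at most $2^{-n}$.

Equip $P_0=\{t_k:k\ge0\}\cup\{1\}$ with the metric $\rho(t,t')=|t-t'|^\alpha$. Define $f(0,x)=f(1,x)=\zeta$ and, for $k\ge1$,

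$$f(t_k,x)=\zeta-\zeta_k-b_k^2(\zeta_k-\zeta_{k-1})+\psi(t_k,\xi-\xi_{k-1}).$$

At $(\xi_{k-1},\zeta_{k-1})$ this function has value $-(1+b_k^2)(\zeta_k-\zeta_{k-1})$ and gradient $(b_k,1)$. The least-norm iterates for $p_k=t_k$ are therefore exactly $x_k=(\xi_k,\zeta_k)$.

At the right endpoints of the even intervals, these iterates converge to some $(\bar\xi,0)$. At those of the odd intervals they converge to $(\bar\xi+\pi,0)$. Also $p_k\to\bar p:=1$ and $V_{1/\alpha}(p)\le1$. This proves (b) on $P_0$.

We verify (a). The Lipschitz condition on $D_xf$ in $x$ follows from (29). Let $t_k,t_l\in I_n$ be distinct and put $\tau=|t_k-t_l|$. We claim that

$$|f(t_k,x)-f(t_l,x)|\le c\tau^\alpha,\qquad\|D_xf(t_k,x)-D_xf(t_l,x)\|\le c\tau^{1-\alpha}. \tag{30}$$

The terms $b_k^2(\zeta_k-\zeta_{k-1})$ are $O(\tau^\alpha)$, since $\tau$ is at least the mesh of $I_n$. In view of (28), only the shift in the second argument of $\psi$ needs attention.

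- If one node is an endpoint of $I_n$, the shift is irrelevant, because $\psi$ vanishes identically there.
- If $\tau\ge2^{-m_n}$, use the first two bounds in (29).
- Otherwise $|\xi_{k-1}-\xi_{l-1}|\le B_n\tau\le\tau^\alpha\le\tau^{1-\alpha}$, and the bounds on $\psi_s$ and $\psi_{ss}$ apply.

This proves (30). Since $f=\zeta$ at all endpoints and at $1$, it extends to all pairs in $P_0$. These are the required estimates in the metric $\rho$.

It remains to make the parameter space Euclidean. By Assouad's theorem [2], $([0,1],|t-t'|^\alpha)$ has a bi-Lipschitz embedding in a Euclidean space $P$. Identify $P_0$ with its compact image. Whitney's extension operator preserves bounded Lipschitz and Hölder classes, with uniform bounds, and each value of an extension is a finite convex combination of given values, with weights independent of the function [18, Chapter VI, §2.2]. Apply it to $f(\cdot,x)-\zeta$. It commutes with $D_x$, so (A1) and (8) hold on $P\times\mathbb R^2$.

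Finally, Theorem 9 with $q=1+\theta$ would apply to a tail of this sequence and force convergence. ∎

In the following examples $\bar p=0$, $\bar x=0$, and (A1), (A2) and (8) with $\theta=1$ hold. By starting the constructions late, the initial data and the $q$-variation in question can be made arbitrarily small.

**Example 13** (The tolerance). Let $f(p,x)=\zeta-p$ and $F\equiv\{0\}$. Take $\eta_k=1+\nu\delta_k^{2\beta}$, where $\nu>0$ and $0\le\beta<1$. Starting from a solution for the previous parameter value, the steps

$$d_k=\big(\sqrt{\eta_k^2-1}\,\delta_k,\ p_k-p_{k-1}\big),\qquad\delta_k=|p_k-p_{k-1}|,$$

are admissible. The sequence $p_k=(-1)^kk^{-1/(1+\beta)}$ has finite $q$-variation for every $q>1+\beta$, but $\xi_k\to\infty$. So the exponent $2\theta$ in (15) cannot be lowered while keeping the full range of $q$. For $\beta=0$, the example shows that a fixed $\eta>1$ allows divergence for every $q>1$.

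**Example 14** (The inner product). Let $X$ be any Banach space of dimension at least three whose norm does not come from an inner product. For $v\ne0$, put

$$H_v=\{d:\|d\|\le\|d+sv\|\text{ for all }s\in\mathbb R\}.$$

By a theorem of James [9], in dimension at least three the norm comes from an inner product if all these sets are closed under addition. So there are $v$ and $h_1,h_2\in H_v$ with $h_1+h_2\notin H_v$.

Let $Q:X\to X/\mathbb Rv$ be the quotient map, $f(p,x)=Qx-p$ and $F\equiv\{0\}$. The least-norm steps are the elements of $H_v$. Choose $h_3\in H_v$ with $Qh_3=-Q(h_1+h_2)$. Since $H_v=-H_v$, the sum $h_1+h_2+h_3$ is a nonzero multiple of $v$.

Starting from zero, take the steps $h_1/j,h_2/j,h_3/j$ for $j=j_0,j_0+1,\dots$, and put $p_k=Qx_k$. The parameters are $O(1/j)$ during the $j$th cycle, so they have finite $q$-variation for every $q>1$. The iterates are unbounded.

**Example 15** (Weak convexity). For $p=(a,b,s)$, let

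$$f(p,x)=(\zeta-a,\ \zeta+s\xi-b),\qquad F\equiv\{y\in\mathbb R^2:y_1y_2=0\}.$$

A least-norm step projects onto the nearer of two lines. For $h>0$ and $|s|\le1/2$, the two parameter values

$$(2h,\ s\xi+h(1+s^2),\ s),\qquad(0,\ s\xi+4h,\ s)$$

move $(\xi,0)$ first to $(\xi+hs,h)$ and then to $(\xi+hs,0)$.

Use $h=1/j$ in the $j$th cycle. For each $n\ge n_0$, keep $s=2^{-n}$ until $\xi\ge1$, and then keep $s=-2^{-n}$ until $\xi\le0$. The sequences $s$ and $s\xi$ have total variation $O(2^{-n_0})$, and the remaining terms of the parameter are $O(1/j)$. Thus $p_k\to0$ with finite $q$-variation for every $q>1$, while $(x_k)$ diverges.

**Example 16** (Convexity in Case II). Choose a smooth function $\vartheta\ge0$ supported in $(3/4,3/2)$ with $\vartheta(1)=1$. Put $h_j=2^{-j}$ and

$$\varphi(\xi,s)=\sum_{j\ge1}h_j^2\,\vartheta(s/h_j)\big(1+\sin(\xi/h_j)\big),\qquad K=\{(\xi,\zeta,s):0\le\zeta\le\varphi(\xi,s)\}.$$

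The summands have disjoint supports, so $\varphi$ and its gradient are Lipschitz. Hence $K$ is weakly convex, and (A1)–(A3) hold for

$$f((a,b,s),x)=(\xi-a,\ \zeta-b,\ s),\qquad F\equiv-K.$$

Let $h=h_j$ and $\xi'=\xi\pm h^3$. Choose $a\in[0,2\pi h)$ with $\cos((\xi'-a)/h)=\pm1$. The upper boundary of $S(a,-2h^2,h)$ passes through $(\xi',-h^2)$ with slope $\pm h$, and its second derivative is at most one in modulus. The point $(\xi,0)$ lies on the outward normal there, and its projection is $(\xi',-h^2)$. The next parameter value $(a,0,h)$ moves this point to $(\xi',0)$.

At stage $j$, perform $h^{-3}$ such cycles with the plus sign and then as many with the minus sign. The coordinate $\xi$ travels from $0$ to $1$ and back. During the stage, $b$ makes $O(h^{-3})$ jumps of size $2h^2$, while $a$ has total variation $O(1)$ and oscillation $O(h)$. The stage and the transition to the next one therefore have $q$-variation

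$$O\big(h^{2-3/q}+h^{1-1/q}\big).$$

This is summable in $j$ for every $q>3/2$. So for weakly convex graphs the exponent $3/2$ cannot be raised, even when $f$ is affine in $(p,x)$.

## 5 Concluding Remarks

Under (A1)–(A3) in Hilbert space, the least-norm Newton method with a moving parameter has critical variation exponent $3/2$. For convex graphs and a derivative that is $\theta$-Hölder in the parameter, $1/2\le\theta\le1$, the exponent is $1+\theta$. In both classes, local convergence holds below the exponent and can fail at it. A fixed tolerance $\eta>1$ permits divergence for every $q>1$, but the anchored choice of steps converges for every convergent parameter sequence near $\bar p$.

The graph of a normal cone mapping need not be weakly convex, so general variational inequalities are outside these theorems. Example 15 shows that some restriction on the graph is necessary. We have not addressed convergence of the discrete trajectories in Corollary 10(b) as the mesh tends to zero.
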